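# Time Headway Can Destabilize Quadratic-Cost Distributed Model Predictive Control of Platoons: Counterexamples and a Sharp Long-Horizon Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed model predictive control (DMPC) algorithm of Shaham and Padır when the norms in its cost are squared, a version whose stability they left open. Their stability theorem does not extend to this version. For every positive time headway, some platoon of identical vehicles is exponentially unstable while meeting their weight condition with any prescribed factor to spare.

Let $\Delta t$ be the timestep, and let $\kappa$ be a vehicle's weight on its own previous plan divided by its weight on its neighbors' plans. Suppose the headway exceeds $(1+\kappa)\Delta t$. Then, for every large enough input weight and infinitely many horizons, predecessor following amplifies spacing errors exponentially along the platoon. For infinitely many platoon lengths, one exponentially weak link from tail to head then causes instability.

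The threshold is sharp for long horizons. Suppose each vehicle's weighted mean headway is below it by a fixed margin, the parameters and mean squared link lengths are uniformly bounded, and the headway is zero or at least $\Delta t$. Then, for all sufficiently long horizons, state displacements decay exponentially, uniformly in platoon size and topology. All results assume a constant-speed leader and inactive input limits.

## I. INTRODUCTION

A platoon controller should return the vehicles to formation after a disturbance, and it should keep the disturbance from growing as it passes between vehicles. These requirements are called asymptotic stability and string stability. For linear feedback with a predecessor following (PF) topology, a constant distance headway (CDH) policy leads to string instability [1], and a sufficiently large constant time headway (CTH) removes it [2].

In DMPC, each vehicle optimizes a plan against the plans its neighbors announced one step earlier. Dunbar and Murray [3] obtained convergence by constraining how far successive plans may differ. Dunbar and Caveney [4] gave stability and string stability conditions for platoons that know the desired velocity. Zheng et al. [5] removed that requirement with a terminal constraint that averages over neighbors, and Qiang et al. [6] treated spacing constraints. Shaham and Padır [7] extended [5] to CTH policies and general topologies. Their sufficient condition for asymptotic stability is

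$$q_{i,i}\ \ge\ \sum_{j\in\mathcal S_i}q_{j,i},\tag{1}$$

so each vehicle must weight its own announced plan at least as heavily as all its listeners together do.

The proofs in [5], [7] use the triangle inequality and need unsquared norms. Squared norms are attractive because they give a quadratic program, and they performed well on hardware in [8]. However, [8] reports finding no sufficient condition for their stability, and [7, Sec. V] records the question as open for general topologies. Both papers also suggest CTH as a route to string stability. Unstable examples of noncooperative MPC are known for dynamically coupled plants [9, Ch. 6], but they do not apply to these decoupled vehicles with terminal equality constraints.

This paper shows that no constant multiple of (1) guarantees stability with quadratic costs under any positive headway. For long horizons, the deciding condition is an *upper* bound on the headway. Theorem 1 proves size-independent stability below this bound, for uniformly bounded parameters and headways outside $(0,\Delta t)$. Theorems 2–4 construct string unstable and unstable platoons arbitrarily close above it. Section V gives an instance with the timestep and horizon used in [7] and a headway of $0.5$ s.

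## II. PLATOON MODELING

### A. Vehicle Dynamics

Vehicle $0$ is a leader with constant velocity $v_0$. Follower $i\in\{1,\dots,N\}$ has state $x_i=(p_i,v_i,a_i)$, output $y_i=(p_i,v_i)$, and dynamics

$$p_i^+=p_i+\Delta t\,v_i,\qquad v_i^+=v_i+\Delta t\,a_i,\qquad a_i^+=a_i+\tfrac{\Delta t}{\tau_i}(u_i-a_i).$$

The input matrix printed in [7] differs by a scalar factor, which only rescales the input weight.

Inputs are unconstrained here. Limits with zero in their interior are inactive near the formation, so the instability in Theorem 4 persists under such limits.

### B. Communication Topology

Vehicle $i$ receives plans from the vehicles in $\mathcal I_i\subseteq\{0,\dots,N\}\setminus\{i\}$ and sends its plan to the followers in $\mathcal S_i$. As in [7], each $\mathcal I_i$ contains some $j<i$. Sums over $j$ run over $\mathcal I_i$ unless stated otherwise.

### C. Platooning Control Objective

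The desired gap is $hv_i+\delta_{\rm safe}$, where $h\ge0$ is the time headway. Let

$$\tilde d_{i,j}(v)=\big((i-j)(hv+\delta_{\rm safe}),\,0\big).$$

The desired output of vehicle $i$ is $y_0-\tilde d_{i,0}(v_0)$.

## III. THE DISTRIBUTED MODEL PREDICTIVE CONTROL ALGORITHM

Fix a horizon $H\ge5$ and positive weights. At each timestep, vehicle $i$ minimizes

$$\sum_{k=0}^{H-1}\Big(q_{i,i}|y(k)-y_i^a(k)|^2+\sum_jq_{i,j}\big|y(k)-y_j^a(k)+\tilde d_{i,j}(v(k))\big|^2+r_iu(k)^2\Big)$$

over trajectories starting at its current state. The terminal acceleration must be zero. The terminal output must equal the average of $y_j^a(H)-\tilde d_{i,j}(v_j^a(H))$ over the $j\in\mathcal I_i$ with $j<i$. The vehicle applies the first input, shifts the optimal plan by one step, appends a zero input, and announces the result as its next assumed trajectory $y_i^a$. This is the variant labeled "quad" in [7].

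The terminal outputs equal the desired ones after at most $N$ steps, regardless of the cost [7, Thm. 1]. We work from that time on and measure all variables as errors from the desired motion. The spacing error is then $e_i=p_{i-1}-p_i-hv_i$.

A plan is determined by its position sequence $p$. The current state fixes $p(0),p(1),p(2)$, and the terminal constraint gives $p(k)=0$ for $k\ge H$. The free samples are indexed by

$$\mathcal K=\{3,\dots,H-1\},\qquad n=|\mathcal K|=H-3.$$

Let $(Ep)(k)=p(k+1)$, and define

$$D=1-E,\qquad \nabla=1-E^{-1},\qquad \Lambda=\nabla D=\nabla+D,$$

$$\sigma=\Delta t^{-2},\quad \gamma_{i,j}=\frac{(i-j)h}{\Delta t},\quad \rho_i=\frac{r_i}{\Delta t^4},\quad \theta_i=\frac{\tau_i}{\Delta t},\quad \beta_i=\theta_i(\theta_i-1).$$

Norms and inner products of sequences are those of $\ell_2$ on $k\ge0$, and $\|p\|_S^2=\|p\|^2+\sigma\|Dp\|^2$. The cost becomes

$$q_{i,i}\|p-p_i^a\|_S^2+\sum_jq_{i,j}\Big(\|p-\gamma_{i,j}Dp-p_j^a\|^2+\sigma\|D(p-p_j^a)\|^2\Big)+\rho_i\|(1-\theta_iD)D^2p\|^2.$$

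Its unique minimizer is characterized by

$$R_ip+q_{i,i}S(p-p_i^a)+\sum_jq_{i,j}(W_{i,j}p-X_{i,j}p_j^a)=0\quad\text{on }\mathcal K,$$

where

$$S=1+\sigma\Lambda,\quad R_i=\rho_i\Lambda^2(1+\beta_i\Lambda),\quad W_{i,j}=S+\gamma_{i,j}(\gamma_{i,j}-1)\Lambda,\quad X_{i,j}=S-\gamma_{i,j}\nabla.$$

Since $p^a_{i,t+1}=Ep^\star_{i,t}$, the optimal plans obey a linear recursion $p^\star_{t+1}=\mathcal Fp^\star_t$. The platoon is *asymptotically stable* if every eigenvalue of $\mathcal F$ has modulus less than one.

A *displacement* is a one-time change, at $t=0$, of the follower states of a platoon cruising in formation. Thus $p^a_{i,0}=0$, and the terminal constraints remain at zero. Let $d_i\in\mathbb R^3$ list the first three position samples determined by $x_i(0)$. Wherever it converges, the series $f_i=\sum_{t\ge0}\zeta^tp^\star_{i,t}$ solves

$$(\mathcal Af)_i=0\ \text{ on }\mathcal K,\qquad (1-\zeta E)f_i=d_i\ \text{ on }\{0,1,2\},\qquad f_i(k)=0\ \text{ for }k\ge H,\tag{2}$$

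where $f_0=0$ and

$$(\mathcal Af)_i=R_if_i+q_{i,i}S(1-\zeta E)f_i+\sum_jq_{i,j}\big(W_{i,j}f_i-\zeta X_{i,j}Ef_j\big).$$

For $\zeta\ne0$, the nonzero solutions of (2) with $d=0$ are exactly the eigenvectors of $\mathcal F$ with eigenvalue $1/\zeta$.

## IV. STABILITY ANALYSIS

**Assumption 1.** Every follower has $\tau_i>\Delta t$, so $\beta_i>0$.

This assumption is in force throughout.

### A. A Sufficient Condition for Size-Independent Stability

Scaling a vehicle's cost does not change its plan, so in this subsection we normalize $\sum_jq_{i,j}=1$. Fix $B\ge1$ and consider the conditions

$$q_{i,i},\quad \tau_i,\quad r_i,\quad 1/r_i,\quad \sum_jq_{i,j}(i-j)^2\ \le\ B,\tag{3}$$

$$h\sum_jq_{i,j}(i-j)\ \le\ (1+q_{i,i})\Delta t-1/B.\tag{4}$$

The left side of (4) is the weighted mean headway from vehicle $i$ to its neighbors. All constants in this subsection depend only on $\Delta t$, $h$ and $B$.

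The first step uses exponential weights, a standard device for convective problems [10].

**Lemma 1.** *Let $h=0$ or $h\ge\Delta t$, and let every follower satisfy (3) and (4). There are $\epsilon>0$, $c\in(0,\epsilon/2]$ and $C$ with the following property. If $\alpha\in\{\epsilon,2\epsilon\}$, $|\zeta|\le e^c$, and $\varphi_1,\dots,\varphi_N$ are supported in a set $\mathcal J\subseteq\mathcal K$, then*

$$\max_i\|e^{\alpha k}\varphi_i\|\le C\max_i\|e^{\alpha k}\,1_{\mathcal J}\,(\mathcal A\varphi)_i\|.$$

*Proof.* Multiply sequences by $e^{\alpha k}$ and take the unitary Fourier transform. Each operator then acts by its value at $E=w=e^{-\alpha+\mathrm i\omega}$. Put $\xi=2-2\cos\omega$, $s=1+\sigma\xi$, and

$$F_i(\alpha,\omega)=\operatorname{Re}R_i+q_{i,i}\big(\operatorname{Re}S-|wS|\big)+\sum_jq_{i,j}\Big(\operatorname{Re}W_{i,j}-\frac{|wX_{i,j}|^2}{2s}-\frac s2\Big).$$

This function is smooth for small $\alpha$. It is affine in the five numbers $q_{i,i}$, $\rho_i$, $\rho_i\beta_i$, $\sum_jq_{i,j}\gamma_{i,j}$ and $\sum_jq_{i,j}\gamma_{i,j}^2$, which (3) bounds. Its first and second derivatives are therefore uniformly bounded.

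At $\alpha=0$ we have $|X_{i,j}|^2=s^2-\gamma_{i,j}s\xi+\gamma_{i,j}^2\xi$. Since $s\ge1$ and no $\gamma_{i,j}$ lies in $(0,1)$,

$$F_i(0,\omega)\ge\rho_i\xi^2+\frac\xi2\sum_jq_{i,j}\gamma_{i,j}(\gamma_{i,j}-1)\ge\rho_i\xi^2.\tag{5}$$

At $\omega=0$ we have $\Lambda=O(\alpha^2)$ and $wX_{i,j}=wS+\gamma_{i,j}(1-w)$. Hence (4) gives

$$\partial_\alpha F_i(0,0)=1+q_{i,i}-\sum_jq_{i,j}\gamma_{i,j}\ge\mu:=\frac1{B\Delta t}.$$

Thus $\partial_\alpha F_i\ge\mu/2$ in a fixed neighborhood of $(0,0)$. Away from $\omega=0$, the right side of (5) is bounded below by a positive constant. So there is $\epsilon>0$ such that $F_i(\alpha,\omega)\ge\mu\alpha/2$ for all $\omega$ and all $\alpha\in[0,2\epsilon]$.

Let $\hat\varphi_j$ be the transform of $e^{\alpha k}\varphi_j$, and choose $i$ to maximize $\int s|\hat\varphi_i|^2$. Bound the coupling terms by

$$|\zeta wX_{i,j}\hat\varphi_j\hat\varphi_i|\le\frac{|\zeta wX_{i,j}|^2}{2s}|\hat\varphi_i|^2+\frac s2|\hat\varphi_j|^2.$$

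The choice of $i$ then gives, for small enough $c$,

$$\operatorname{Re}\sum_ke^{2\alpha k}(\mathcal A\varphi)_i\,\overline{\varphi_i}\ \ge\int\big(F_i-O(c)\big)|\hat\varphi_i|^2\ \ge\ \frac{\mu\epsilon}4\|e^{\alpha k}\varphi_i\|^2.$$

The claim follows from Cauchy–Schwarz and $1\le s\le1+4\sigma$. ∎

**Theorem 1.** *Let $h=0$ or $h\ge\Delta t$. There are $H_0,C,c>0$, depending only on $\Delta t,h,B$, such that the following holds for every $H\ge H_0$, every $N$ and every topology. If each follower satisfies (3) and (4), then the platoon is asymptotically stable, and after any displacement*

$$\max_i|x_i(t)|\le Ce^{-ct}\max_i|x_i(0)|.$$

*Proof.* Let $f$ solve (2) with $|\zeta|\le e^c$. Write $|f(k)|=\max_i|f_i(k)|$, $|d|=\max_i|d_i|$ and $m_0=\max_{0\le k\le2}|f(k)|$. The operator $\mathcal A$ has bandwidth three in $k$, and (3) bounds its absolute row sums.

First apply Lemma 1 to $\varphi=1_{\mathcal K}f$, with $\mathcal J=\mathcal K$ and $\alpha=2\epsilon$. On $\mathcal K$, the sequence $\mathcal A\varphi$ is supported in $\{3,4,5\}$ and has size $O(m_0)$. Therefore

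$$|f(k)|\le Cm_0e^{-2\epsilon k}.\tag{6}$$

Next let $g=(1-\zeta E)f$. Since $\mathcal A$ commutes with $E$, we have $\mathcal Ag=0$ on $\mathcal J=\{3,\dots,H-2\}$. The only samples of $g$ outside $\mathcal J$ that can be nonzero are $d$ and $g(H-1)=f(H-1)$. Apply Lemma 1 to $1_{\mathcal J}g$ with $\alpha=\epsilon$, and then use (6):

$$|g(k)|\le Ce^{-\epsilon k}\big(|d|+e^{\epsilon H}|f(H-1)|\big)\le C'e^{-\epsilon k}\big(|d|+e^{-\epsilon H}m_0\big).$$

Now $f(k)=\sum_{l\ge0}\zeta^lg(k+l)$ and $|\zeta|\le e^{\epsilon/2}$, so $m_0\le C''(|d|+e^{-\epsilon H}m_0)$. For $H\ge H_0$ this gives $m_0\le2C''|d|$.

Taking $d=0$ and using (6), we see that $\mathcal F$ has no eigenvalue of modulus at least $e^{-c}$. The generating series therefore converges for $|\zeta|\le e^c$. Cauchy's estimate gives $|p^\star_{i,t}(k)|\le2C''e^{-ct}|d|$ for $k\le2$, and these three samples determine $x_i(t)$. ∎

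**Remark 1.** Theorem 1 includes CDH. It does not conflict with impossibility results based on relative measurements [1], [11], because plans are exchanged in a common road frame. It does not address changes in the leader's speed, which move the terminal constraints.

### B. Analysis of a Single Link

Consider the *chain*: a PF platoon of identical vehicles with $\tau_i=\tau$, $r_i=r$, $q_{i,i-1}=1$ and $q_{i,i}=\kappa>0$. We drop the vehicle subscripts, so $\gamma=h/\Delta t$. From here on, assume

$$h>(1+\kappa)\Delta t,\qquad\text{that is,}\qquad b:=\gamma-1-\kappa>0.\tag{7}$$

Let $\mathcal T[A]$ be the $n\times n$ matrix obtained by restricting an operator $A$ to $\mathcal K$, and let $U=\sum_{l\ge0}\zeta^lE^l$. When $d_i=0$, the last two conditions in (2) say that $f_i=Ug_i$ with $g_i$ supported in $\mathcal K$. If also $d_{i-1}=0$, the first condition reads $Mg_i=\zeta Yg_{i-1}$, where

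$$M(\zeta)=\mathcal T[(W+R)U+\kappa S],\qquad Y(\zeta)=\mathcal T[XEU].$$

Both matrices are polynomials in $\zeta$.

The matrix $M(\zeta)$ has positive definite Hermitian part for $|\zeta|\le1$. Indeed, $\mathcal T[S]$ is positive definite and $W+R$ is a nonnegative combination of $\Lambda^0,\dots,\Lambda^3$. For $m\le3$ and $\psi=D^mUg$,

$$\operatorname{Re}\langle\Lambda^mUg,g\rangle=\operatorname{Re}\langle\psi,\psi-\zeta E\psi\rangle\ge0.$$

So the link matrix $G(\zeta)=\zeta M^{-1}Y$ is holomorphic on a neighborhood of the closed unit disk.

Direct expansion gives $W-XE=\big(S+\gamma(\gamma-1)\nabla-\gamma\big)D$. At $\zeta=1$ we have $DU=1$, so

$$M(1)\big(I-G(1)\big)=\mathcal T[\Phi]-bI,\qquad \Phi=\gamma(\gamma-1)\nabla+(1+\kappa)\sigma\Lambda+\rho\nabla\Lambda(1+\beta\Lambda).\tag{8}$$

Call the horizon $H$ *amplifying* if $\det(\mathcal T[\Phi]-bI)<0$.

**Lemma 2.** *If $H$ is amplifying, then $G(\zeta_0)$ has a real eigenvalue $\lambda>1$ for some $\zeta_0\in(0,1)$.*

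*Proof.* The real matrix $M(1)$ has positive definite symmetric part, so its determinant is positive. By (8) and continuity, $\det(I-G(\zeta_0))<0$ for some $\zeta_0\in(0,1)$. Since $\det(\lambda I-G(\zeta_0))\to+\infty$ as $\lambda\to+\infty$, this polynomial has a root above one. ∎

The next lemma is Widom's formula for the bandwidth needed here.

**Lemma 3** ([12, Thm. 2.8]). *If $\Psi(w)=c_0w^{-3}\prod_{m=1}^5(w-z_m)$ with $c_0\ne0$ and distinct nonzero $z_m$, then*

$$\det\mathcal T[\Psi(E)]=\sum_{l<m}\frac{(z_lz_m)^3}{\prod_{j\ne l,m}(z_l-z_j)(z_m-z_j)}\,(c_0z_lz_m)^n.$$

**Theorem 2.** *Under (7), for every sufficiently large $r$, the amplifying horizons form an infinite set with bounded gaps.*

*Proof.* Take $\Psi=\Phi-b$, so $c_0=\rho\beta>0$. As $\rho\to\infty$, the function $\Psi/\rho$ tends to $\nabla\Lambda(1+\beta\Lambda)$. This limit has simple zeros at $(1-1/\theta)^{\pm1}$ and a triple zero at $1$. Near the triple zero,

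$$\Psi(1+\rho^{-1/3}z)\to-z^3-b$$

locally uniformly. The zeros of this limit are $-b^{1/3}$ and $b^{1/3}e^{\pm\mathrm i\pi/3}$. By Hurwitz's theorem and conjugate symmetry, for large $\rho$ the zeros of $\Psi$ satisfy

$$0<z_1<z_2<1<|z_3|<z_5,\qquad z_4=\bar z_3,\qquad 0<\omega:=\arg z_3<\pi/2.$$

Fix such a $\rho$. In Lemma 3, the conjugate terms containing $z_3z_5$ and $z_4z_5$ strictly dominate the others. Hence

$$\det(\mathcal T[\Phi]-bI)=A\,(c_0|z_3|z_5)^n\big(\cos(n\omega+\phi)+o(1)\big)$$

for some $A>0$ and real $\phi$. The cosine is at most $-1/2$ on a set of integers with bounded gaps. ∎

### C. Analysis of the Predecessor Following Platoon

Lemma 2 concerns plans. The next lemma shows that a physical displacement excites the growing plans and that they affect the actual motion.

**Lemma 4.** *Consider (2) for any topology, or for a single vehicle whose neighbor's sequence is replaced by a fixed complex multiple of its own.*

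*(a) If there is a nonzero solution with $d=0$, then there is a real $d$ with one nonzero entry for which no solution exists.*

*(b) Suppose $0<|\zeta|\le1$, $d=0$, and no $\gamma_{i,j}$ lies in $(0,1)$. If a solution has $f_i\ne0$ and $f_i(0)=0$, then $\|f_j\|_S>\|f_i\|_S$ for some $j\in\mathcal I_i$.*

*Proof.* (a) The equation $(\mathcal Af)_i(k)=0$ contains $f_i(k-3)$ with coefficient $-\rho_i\beta_i\ne0$, and otherwise contains only later samples. These equations are therefore linearly independent. The full system is square and singular, so some nontrivial combination of its rows vanishes. That combination must use a row whose right side is an entry of $d$. Set this entry to one and the others to zero.

(b) The initial conditions force $f_i$ to be supported in $\mathcal K$. Put

$$w_j^2=\langle W_{i,j}f_i,f_i\rangle=\|f_i-\gamma_{i,j}Df_i\|^2+\sigma\|Df_i\|^2.$$

Since $\gamma_{i,j}(\gamma_{i,j}-1)\ge0$, we have $w_j\ge\|f_i\|_S$. Cauchy–Schwarz gives $|\langle X_{i,j}Ef_j,f_i\rangle|\le w_j\|f_j\|_S$. Also $\langle R_if_i,f_i\rangle>0$ and $\operatorname{Re}\langle S(1-\zeta E)f_i,f_i\rangle\ge0$. Pairing $(\mathcal Af)_i$ with $f_i$ therefore yields

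$$\sum_jq_{i,j}w_j\big(w_j-\|f_j\|_S\big)<0,$$

so $\|f_j\|_S>w_j$ for some $j$. ∎

We also use two standard consequences of the Jordan form. If a vector $g$ has a nonzero component in the generalized eigenspace of a matrix $A$ for $z\ne0$, that component of $A^mg$ is $z^m$ times a polynomial in $m$ whose leading coefficient is an eigenvector. A finite sum $s_m=\sum_zP_z(m)z^m$ with polynomial coefficients satisfies $\limsup|s_m|^{1/m}\ge|z|$ whenever $P_z\ne0$.

**Theorem 3.** *Assume (7) and let $H$ be amplifying. The chain is asymptotically stable for every $N$. However, there is a displacement of vehicle $1$ alone, independent of $N$, for which*

$$\limsup_{N\to\infty}\Big(\sup_{t\ge0}|e_N(t)|\Big)^{1/N}>1.$$

*Proof.* Stability follows by induction along the chain, since $M(\zeta)$ is invertible for $|\zeta|\le1$. Take $\zeta_0$ and $\lambda$ from Lemma 2, displace vehicle $1$, and evaluate the generating series at $\zeta_0$. For $i\ge2$ we have $f_i=UG^{i-2}g_2$.

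If $\sum_{i\ge1}\lambda^{1-i}f_i$ converged, its sum $f$ would solve the single-vehicle problem with neighbor $f/\lambda$ and data $d_1$. An eigenvector of $G$ for $\lambda$ gives a nonzero solution of that problem with zero data. By Lemma 4(a), we can therefore choose $d_1$ so that the series diverges. Then $g_2$ has a nonzero component for some eigenvalue $\lambda'$ with $|\lambda'|\ge\lambda$.

Every eigenvector $g$ for $\lambda'$ has $(Ug)(0)\ne0$, by Lemma 4(b) with neighbor $Ug/\lambda'$. So the sequence $i\mapsto f_i(0)$ has a nonzero term in $(\lambda')^i$. For $i\ge2$,

$$\sum_{t\ge0}\zeta_0^te_i(t)=f_{i-1}(0)-\big(1+\gamma(\zeta_0^{-1}-1)\big)f_i(0).$$

The factor in parentheses exceeds one and $|1/\lambda'|<1$, so that term does not cancel. The left side has modulus at most $\sup_t|e_i(t)|/(1-\zeta_0)$, which proves the claim. ∎

### D. A Counterexample to Platoon Asymptotic Stability

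Form the *ring* from the chain by letting vehicle $1$ also listen to vehicle $N$, with weight $q_{1,N}=\eta\in(0,1]$. This link does not enter the terminal constraints, and

$$q_{i,i}\ge\kappa\sum_{j\in\mathcal S_i}q_{j,i}\quad\text{for every follower }i.\tag{9}$$

The idea that a string unstable chain becomes unstable when closed into a cycle is familiar for linear feedback [13]. Here the closing link is matrix valued and depends on $N$, so cancellation has to be ruled out.

**Theorem 4.** *Assume (7) and let $H$ be amplifying. There is $\nu>1$ such that, for infinitely many $N$, the ring is unstable for some $\eta\in(0,\nu^{-N}]$. In each of these rings, an arbitrarily small displacement of one vehicle gives $\limsup_{t\to\infty}|e_i(t)|^{1/t}>1$ for some $i$.*

*Proof.* Take $\zeta_0,\lambda$ from Lemma 2 and fix $\nu\in(1,\lambda)$. Since $\gamma_{1,N}=-(N-1)\gamma$, we have $X_{1,N}=X+N\gamma\nabla$. Define

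$$V_N=M^{-1}\mathcal T[W_{1,N}U],\qquad Z_N=G^N+N\gamma\zeta\,M^{-1}\mathcal T[\nabla EU]\,G^{N-1}.$$

Eliminating $g_2,\dots,g_N$ shows that (2) is singular at a point of the unit disk exactly when

$$\chi_N(\zeta,\eta):=\det(I+\eta V_N-\eta Z_N)=0.$$

On the closed disk, $\|V_N\|=O(N^2)$ and $\|Z_N\|\le e^{O(N)}$. Also, $Z_N$ vanishes to order at least $N$ at $\zeta=0$.

Suppose that, for all large $N$ and all $\eta\in(0,\nu^{-N}]$, the function $\chi_N(\cdot,\eta)$ has no zero in the open disk. The determinant $\det(I+\eta V_N)$ tends to one uniformly. Hence

$$L(\zeta)=\log\frac{\chi_N(\zeta,\eta)}{\det(I+\eta V_N)},\qquad L(0)=0,$$

is holomorphic in the disk, vanishes to order at least $N$ at zero, and has real part at most $CN$. Carathéodory's coefficient inequality bounds each Taylor coefficient by $2CN$. Therefore

$$|L(\zeta_0)|\le\frac{2CN\zeta_0^N}{1-\zeta_0}\to0.$$

For large $N$, then, $\chi_N(\zeta_0,\cdot)$ is a polynomial of degree at most $n$ that is bounded by $2$ on $[0,\nu^{-N}]$. Markov's inequality bounds its derivative at zero by $4n^2\nu^N$. That derivative is $\operatorname{tr}V_N-\operatorname{tr}Z_N$, so

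$$\operatorname{tr}Z_N(\zeta_0)=O(\nu^N).$$

On the other hand, for $N>n$ we have $\operatorname{tr}Z_N(\zeta_0)=\sum_zP_z(N)z^N$, where $z$ runs over the nonzero eigenvalues of $G(\zeta_0)$. The second summand of $Z_N$ carries a factor $N$, so $P_z(0)$ is the algebraic multiplicity of $z$. In particular $P_\lambda\ne0$, which contradicts $\nu<\lambda$.

Thus, for infinitely many $N$ and suitable $\eta$, system (2) is singular at some $\zeta_1$ with $0<|\zeta_1|<1$. By Lemma 4(a), a displacement of one vehicle makes the generating series diverge at $\zeta_1$. This displacement may be scaled freely, and it excites an eigenvalue $z$ of $\mathcal F$ with $|z|>1$.

Let $f$ be the eigenvector that is the leading coefficient of this response. Applying Lemma 4(b) to a vehicle with largest $\|f_i\|_S$ shows that some $f_i(0)$ is nonzero. For the first such $i$, the corresponding coefficient of $e_i(t)$ is $-(1+\gamma(z-1))f_i(0)$. It is nonzero because $|z|>1$ and $\gamma>1$. ∎

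**Corollary 1.** *(a) For every $\Delta t>0$, $\tau>\Delta t$, $h>0$ and $\kappa\ge1$, there are an input weight and infinitely many horizons for which some platoon of identical vehicles satisfies (9) and is exponentially unstable.*

*(b) Theorem 1 becomes false, even as a statement about asymptotic stability, if $-1/B$ in (4) is replaced by any positive constant.*

*Proof.* (a) Choose an integer $\ell$ with $\ell h>(1+\kappa)\Delta t$. Connect vehicles $\ell,2\ell,\dots$ as a ring with headway $\ell h$, and let every other follower listen only to the leader. Apply Theorems 2 and 4.

(b) Fix $\kappa$, take $h$ just above $(1+\kappa)\Delta t$, and fix $r$ as in Theorem 2. For each amplifying horizon, choose a ring from Theorem 4 with $N$ so large that $\eta N^2$ is small. After normalization, all these rings satisfy the relaxed version of (4), and they satisfy (3) with a common $B$. Their horizons are unbounded. ∎

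**Remark 2.** The threshold has a simple interpretation. Replanning against old plans moves a slowly varying perturbation toward the present by $(1+\kappa)\Delta t$ per link, while the headway moves it into the future by $h$. Below the threshold the perturbation leaves the horizon. Above it, the perturbation is carried to the terminal constraint, whose oscillating boundary layer can raise the gain of a link above one.

## V. A WORKED EXAMPLE

Take $\Delta t=0.1$ s, $H=60$ and $\kappa=1$, as in the PF simulations of [7]. Take $\tau=0.25$ s, which lies in the range used there, and $h=0.5$ s. Then $b=3$ and $\Phi=\nabla P(E)$, where

$$P(w)=20+200(1-w)+\rho\Lambda\big(1+\tfrac{15}4\Lambda\big),\qquad \Lambda=2-w-w^{-1}.$$

**Theorem 5.** *For these parameters, $H=60$ is amplifying for an open interval of input weights $r$. Theorems 3 and 4 therefore apply, although (1) holds.*

*Proof.* We first show that $\mathcal T[\Phi]^{-1}$ is entrywise positive for $\rho\ge1200$, by a classical total positivity argument [14]. The function $P$ is positive at $1$, near $0^+$ and near $+\infty$, while $P(7/5)<P(5/7)\le-60/49$. Its four zeros are therefore positive. So $\Phi$ is a positive multiple of a product of three factors $1-c_mE^{-1}$ and two factors $1-c_mE$, with all $c_m>0$.

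Let $\Pi$ be the same product with each factor restricted to $\mathcal K$. Then $\det\Pi>0$. The inverse of each restricted factor is positive on its whole triangle, and both orientations occur, so $\Pi^{-1}$ is entrywise positive.

Conjugation by $J=\operatorname{diag}((-1)^k)$ turns each factor into a nonnegative bidiagonal matrix, all of whose minors are nonnegative. By Cauchy–Binet, each minor of $J\mathcal T[\Phi]J$ is at least the corresponding minor of $J\Pi J$. The minors of $J\Pi J$ of orders $n$ and $n-1$ are positive, so Cramer's rule shows that $\mathcal T[\Phi]^{-1}$ is positive.

By Perron's theorem, $\mathcal T[\Phi]$ has a simple eigenvalue $\lambda_1(\rho)>0$ with a positive left eigenvector, and all other eigenvalues have larger modulus. The symmetric part of $\mathcal T[\Phi]$ is at least $\rho\mathcal T[\Lambda^2]/2\succ0$. Hence all real eigenvalues are positive, and $\lambda_1(\rho)\to\infty$ as $\rho\to\infty$.

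Now set $\rho=1200$ and

$$g(k)=k(k-1)(k-2)(60-k)(61-k).$$

This polynomial is positive on $\mathcal K$ and vanishes at the five other samples that $\Phi$ uses, so $\mathcal T[\Phi]g=\Phi g$ on $\mathcal K$. With $m=k-1$,

$$\begin{aligned}
g&=m^5-119m^4+3539m^3+119m^2-3540m,\\
\nabla g&=5m^4-486m^3+11341m^2-10860m,\\
\Lambda g&=-20m^3+1428m^2-21244m,\\
\nabla\Lambda g&=-60m^2+2916m-22692,\qquad \nabla\Lambda^2g=120.
\end{aligned}$$

Substitution gives

$$3g-\Phi g=(m-19)^2\big[m(3m^2-343m+10220)+72120\big]+7320m+655080.$$

The inner quadratic has negative discriminant, so $\Phi g<3g$ on $\mathcal K$. Pairing with the positive left eigenvector gives $\lambda_1(1200)<3$.

Let $\rho^\star$ be the first value above $1200$ at which $\lambda_1=3$. For $\rho$ slightly below $\rho^\star$, we have $\lambda_1<3$, while every other real eigenvalue exceeds $3$. Nonreal eigenvalues occur in conjugate pairs, so $\det(\mathcal T[\Phi]-3I)<0$. ∎

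**Remark 3.** The CTH simulations with the PF topology in [7] use $h=0.2$ s, $\Delta t=0.1$ s and $\kappa=1$. They lie exactly on the threshold $h=(1+\kappa)\Delta t$, where neither Theorem 1 nor Theorem 2 applies.

## VI. CONCLUSIONS

The stability theorem of [7] does not survive squaring the norms in the cost, even if its weight condition is strengthened by any constant factor. For long horizons, uniformly bounded parameters and headways outside $(0,\Delta t)$, the headway bound (4) takes its place, and the threshold in (4) cannot be raised. Below the threshold, state displacements decay uniformly in platoon size. Arbitrarily close above it, there are string unstable PF platoons that a single weak link makes unstable.

Several questions remain. The proofs give no numerical value for $H_0$ or for the length of the unstable rings, and the growth rates may be close to one. The unstable examples use one long backward link, so it is open whether instability can occur with links of bounded length. The boundary case $h=(1+\kappa)\Delta t$ is also open, as is the stability of CDH platoons under general topologies at short horizons.
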